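# AUXILIARY VARIABLES VERSUS INEQUALITIES IN REFORMULATIONS OF THE INVERSE SPANNING-TREE PROBLEM

Claude

*Autonomous unpublished manuscript*

The inverse spanning-tree problem asks for the cheapest change of edge weights that makes a given tree minimum. On a graph with $n$ nodes and $m$ edges its natural formulation can have $\Theta(mn)$ inequalities. Hochbaum (2003) reduced this to $O(m\log n)$ by adding $O(n)$ auxiliary variables. We determine how many inequalities a budget of $q$ auxiliary variables can save, when arbitrary linear constraints are allowed and the reformulation must be exact over the reals. For every graph and tree, a reformulation with $q\ge1$ auxiliary variables and $N$ inequalities can be replaced by one that only compares pairs of variables, with $O(q)$ auxiliary variables and $N+O(m\alpha(q))$ inequalities. Here $\alpha$ is the inverse Ackermann function. For $m\ge 2n$ and $q\le m/60$, the number of inequalities required in the worst case is $\Theta(mn/(q+1)+m\alpha(m,n))$ on simple graphs, and $\Theta(mn/(q+1)+m\alpha(n+q,n))$ if parallel edges are allowed. These lower bounds hold even when the tree is a path. They extend to convex constraints that each involve a bounded number of linear forms.

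*Subject classifications:* Programming, linear: extended formulations, lower bounds. Networks/graphs: inverse optimization, spanning trees.

## 1. INTRODUCTION

An instance of the inverse spanning-tree problem consists of a connected graph with $n$ nodes and a set $E$ of $m$ edges, a weight $c_e$ and a convex penalty $\pi_e$ for each edge, and a spanning tree $T\subseteq E$. There are $M=m-n+1$ out-of-tree edges. For such an edge $i$, let $P_i$ be the path of $T$ that joins its ends. Write $x_i$ for the new weight of an out-of-tree edge and $y_j$ for the new weight of a tree edge. The problem is

$$\text{(IST)}\qquad \min\ \sum_{i\in E\setminus T}\pi_i(x_i-c_i)+\sum_{j\in T}\pi_j(y_j-c_j)\qquad\text{subject to } x_i\ge y_j\quad (i\in E\setminus T,\ j\in P_i).$$

We denote the feasible cone by $K$. Bounds $l<u$ common to all the variables may also be imposed.

The formulation has $\sum_i|P_i|$ inequalities. Hochbaum (2003, §4) describes two ways to shorten it. One adds $O(n^2)$ variables and leaves $O(n^2)$ inequalities. The other adds $O(n)$ variables and leaves $O(m\log n)$ inequalities. In both, an added variable stands for the largest weight on a path of $T$, and every constraint compares two variables.

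We ask for the best exchange rate between added variables and inequalities. In particular, we ask whether general linear constraints give a better rate than comparisons do.

**Definition 1.** A *reformulation* with $q$ auxiliary variables and $N$ inequalities is a system of $N$ linear inequalities and any number of linear equations in real variables $(x,y,z)$, $z\in\mathbb R^q$, whose solution set projects onto $K$ or onto $K\cap[l,u]^E$. It is a *closure reformulation* if each constraint states that one variable is at least another.

A closure reformulation keeps IST a convex cost closure problem, which is solved by minimum cuts (Hochbaum and Queyranne 2003). In a general reformulation the coefficients are arbitrary, and the auxiliary variables need not have a combinatorial meaning.

### 1.1. Prior Research

Sokkalingam et al. (1999) solved IST with network flow methods. Ahuja and Orlin (2000) compressed the underlying graph along heavy paths, and Hochbaum's second reformulation adapts their construction. The transmuter of Tarjan (1982), introduced for sensitivity analysis, can be read as a closure reformulation with $O(m\alpha(m,n))$ variables and inequalities.

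Closure reformulations are closely related to computing path products in a semigroup. Yao (1982) and Alon and Schieber (1987) determined how many intervals of a line must be stored so that every interval is a union of $k$ stored ones. Constructions for trees are due to Chazelle (1987), Alon and Schieber (1987), Bodlaender et al. (1994), and Solomon (2013). Tarjan (1978) and Chazelle and Rosenberg (1991) proved inverse Ackermann lower bounds for families of paths that are known in advance. All these lower bounds assume that each intermediate quantity is the product of a set of inputs. They do not apply to general linear constraints.

Lower bounds for general linear formulations usually rest on the factorization theorem of Yannakakis (1991). A recent example is the bound of Pelleriti and Pokutta (2026) for the spanning tree polytope, of which $K$ is, up to sign, a normal cone. Such bounds take no account of $q$, so for IST they cannot exceed the size of Tarjan's transmuter. Conforti et al. (2020) do bound the number of auxiliary variables. By counting faces they obtain $q=\Omega(\log f/\log N)$ for a polytope with $f\gg N$ facets. The cone $K$ has at most $mn$ facets, so here this yields only a constant.

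### 1.2. Main Contributions

1. **Every instance.** A reformulation with $q\ge1$ auxiliary variables and $N$ inequalities can be replaced by a closure reformulation with $O(q)$ auxiliary variables and $N+O(m\alpha(q))$ inequalities (Theorem 5.1). Up to these losses, finding the best reformulation amounts to placing $3q$ markers on the nodes of $T$.

2. **The worst case.** For $m\ge2n$ and $q\le m/60$ we determine the required number of inequalities up to a constant factor, with and without parallel edges (Theorem 7.1 and Table 1).

3. **Sharp thresholds.** Fix $k\ge2$, allow parallel edges, and let $M\gg n\alpha_k(n)$. The functions $\alpha_2,\alpha_3,\alpha_4,\ldots$ grow as $\log n,\log\log n,\log^*n,\ldots$. With $O(n\alpha_k(n))$ auxiliary variables, $(k+o(1))M$ inequalities always suffice. With $o(n\alpha_k(n))$ auxiliary variables, some instances require $(k+1-o(1))M$ (Theorem 6.1). Thus the semigroup thresholds of Alon and Schieber hold for arbitrary linear formulations, with no loss in $k$.

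4. **Nonlinear constraints.** The lower bounds apply to arbitrary convex constraints, if a constraint on $d$ linear forms is counted as $d^2$ inequalities (Theorem 8.1).

**Table 1.** Worst-case size of reformulations of IST, for $m\ge 2n$.

| Auxiliary variables | Inequalities | Source |
|---|---|---|
| none | $O(mn)$ | formulation (IST) |
| $O(n)$ | $O(m\log n)$ | Hochbaum (2003) |
| $O(m\alpha(m,n))$ | $O(m\alpha(m,n))$ | Tarjan (1982) |
| $q\le m/60$, simple graphs | $\Theta\big(\frac{mn}{q+1}+m\alpha(m,n)\big)$ | Theorem 7.1 |
| $q\le m/60$, parallel edges allowed | $\Theta\big(\frac{mn}{q+1}+m\alpha(n+q,n)\big)$ | Theorem 7.1 |

The upper bounds are assembled from known constructions for trees. The main novelty is in the lower bounds, where the dimension of a space of functions takes the place of the number of stored products.

Section 2 collects notation and known facts. Section 3 extracts the space of functions from a reformulation, and §4 builds closure reformulations. Sections 5, 6, and 7 treat individual instances, the thresholds, and the worst case. Section 8 deals with convex constraints.

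## 2. PRELIMINARIES

Logarithms are to base 2. We identify a path with its set of edges. For $j\in T$, the function $\chi_j$ on subsets $U\subseteq T$ equals 1 if $j\in U$ and 0 otherwise.

Let $F_0(s)=2s$ and $F_1(s)=s^2$. For $k\ge2$, let $F_k(0)$ be 1 for even $k$ and 2 for odd $k$, and let $F_k(s+1)=F_{k-2}(F_k(s))$. By induction, $F_k(s+1)\ge2F_k(s)$ and $F_k(s)\ge2^s$ for $k\ge2$. For $m\ge n$ define

$$\alpha_k(n)=\min\{s\ge0: F_k(s)\ge n\},\qquad \alpha(m,n)=\min\{k\ge1:\alpha_{2k}(n)\le 4m/n\},\qquad \alpha(n)=\alpha(n,n).$$

This $\alpha(m,n)$ differs from the customary one by at most a constant. For $k\ge2$ we have $\alpha_k(2n)\le\alpha_k(n)+1$. Since $F_{k+2}(s+1)\ge F_k(2^s)$, we also have

$$\alpha_{k+2}(n)\le 1+\lceil\log\alpha_k(n)\rceil\qquad(k\ge2,\ n\ge3).\tag{1}$$

For integers $a\ge5$ one has $1+\lceil\log a\rceil\le4a/5$. Hence (1) gives

$$\alpha(\lambda m,n)\le\alpha(m,n)\le\alpha(\lambda m,n)+O(1+\log\lambda)\qquad(\lambda\ge1).\tag{2}$$

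**Theorem 2.1 (Solomon 2013).** *For every $k\ge2$, a tree with $s$ nodes has a set of $O(s+s\alpha_k(s))$ paths, called shortcuts, such that every path of the tree is a concatenation of at most $k$ shortcuts. The implied constant is absolute.*

We use three standard facts about trees.

**(T1)** For every integer $b\ge1$ there is a set $S(b)$ of at most $n/b$ nodes whose removal leaves components with at most $b$ nodes.

**(T2)** Given a node set $S$, let $S^+$ consist of $S$ and the nodes of degree at least 3 in the subtree spanned by $S$. Then $|S^+|\le2|S|$, and each component of $T-S^+$ is adjacent to at most two nodes of $S^+$.

**(T3)** If a family of subtrees has no $s+1$ pairwise node-disjoint members, then some set of at most $s$ nodes meets all its members.

For a node set $S$, let $d_i(S)$ be the number of edges of $P_i$ that do not lie between two nodes of $S$ on $P_i$. These are the edges traversed from either end of $P_i$ before reaching $S$. Put

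$$D(s)=\min_{|S|\le s}\ \sum_{i\in E\setminus T}d_i(S).$$

## 3. THE FUNCTIONS ASSOCIATED WITH A REFORMULATION

In Hochbaum's reformulations, $x_i\ge y_j$ is derived by passing through the variable of a subpath of $P_i$ that contains $j$. The next lemma finds a substitute for that variable in any reformulation.

**Lemma 3.1.** *Suppose that there is a reformulation with $q$ auxiliary variables and $N$ inequalities. Then there are real functions $\zeta_1,\ldots,\zeta_q$ and $f_{ij}$ $(i\in E\setminus T,\ j\in P_i)$ on the subsets of $T$ with the following properties.*

*(i) $f_{ij}(U)=0$ if $j\notin U$, and $f_{ij}(U)=1$ if $P_i\subseteq U$.*

*(ii) Each $f_{ij}$ is a linear combination of $\zeta_1,\ldots,\zeta_q$ and the functions $\chi_e$, $e\in T$.*

*(iii) The spaces $W_i=\operatorname{span}\{f_{ij}:j\in P_i\}$ satisfy $\sum_i\dim W_i\le N$.*

*In particular, $N\ge M$.*

**Proof.** We first make the system homogeneous. Let $p$ be the vector with all coordinates $(l+u)/2$, or the zero vector if there are no bounds. Let $\hat p$ be a solution that projects to $p$. The cone $Q$ of feasible directions at $\hat p$ is described by the homogeneous parts of the constraints that are tight at $\hat p$. Its projection is the cone of feasible directions at $p$. That cone is $K$, because $K$ is invariant under adding a constant to all coordinates. Write the constraints of $Q$ as $g_r\ge0$, with each equation written as two opposite inequalities.

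For each out-of-tree edge $i$, the unit vector $(e_i,0)$ lies in $K$, so some point $(e_i,0,z^i)$ lies in $Q$. Take $z-\sum_ix_iz^i$ as the new vector of auxiliary variables, and call it $z$ again. The projection does not change, and now $(e_i,0,0)\in Q$. Therefore every $x_i$ has a nonnegative coefficient in every $g_r$. In particular, no $x_i$ occurs in an equation.

Call $g_r$ *private to $i$* if it involves $x_i$ and no other out-of-tree variable. Scale each such form so that $g_r=x_i-h_r(y,z)$. If $k_i$ forms are private to $i$, then $\sum_ik_i\le N$.

For $j\in P_i$, Farkas' lemma gives an identity $x_i-y_j=\sum_r\mu_rg_r$ with $\mu\ge0$. The coefficients of the out-of-tree variables cannot cancel. Hence every $g_r$ with $\mu_r>0$ is either private to $i$ or free of out-of-tree variables, and the multipliers of the private forms sum to 1. Let

$$\varphi_{ij}(y,z)=\sum_{r\text{ private to }i}\mu_rh_r(y,z).$$

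Both $x_i-\varphi_{ij}$ and $\varphi_{ij}-y_j$ are nonnegative combinations of the $g_r$. Thus

$$y_j\le\varphi_{ij}(y,z)\le x_i\qquad\text{on }Q.\tag{3}$$

For $U\subseteq T$, set $y_j(U)=-\chi_j(U)$. Set $x_i(U)=-1$ if $P_i\subseteq U$, and $x_i(U)=0$ otherwise. This point lies in $K$. Choose $z(U)=(\zeta_1(U),\ldots,\zeta_q(U))$ that extends it to a point of $Q$, and define $f_{ij}(U)=-\varphi_{ij}(y(U),z(U))$.

Property (i) follows from (3), and (ii) holds because $\varphi_{ij}$ is linear. For fixed $i$, all the $\varphi_{ij}$ are combinations of the same $k_i$ forms, which proves (iii). Finally, (i) shows that $\dim W_i\ge1$ for every $i$. □

## 4. THE CONSTRUCTION OF CLOSURE REFORMULATIONS

In our constructions each auxiliary variable belongs to a path of $T$. To *cover* a path is to write it as a union of subpaths that have variables, and to require that its variable be at least each of theirs. A tree edge $j$ has the variable $y_j$.

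The path of every auxiliary variable will be covered by tree edges or by strictly shorter paths. For each $i$, we cover $P_i$ using $x_i$ as its variable. By induction on length, these constraints imply those of IST. Conversely, a point of $K$ extends to a solution if each auxiliary variable is set to the largest weight on its path. Any such system is therefore a closure reformulation.

**Lemma 4.1.** *Let $S$ be a set of $s$ nodes, and let $k\ge2$. There is a closure reformulation with $q'=O(s+s\alpha_k(s))$ auxiliary variables and at most*

$$\sum_id_i(S)+kM+(k+1)q'+n$$

*inequalities.*

**Proof.** The nodes of $S^+$ cut the subtree spanned by $S$ into paths, which we call segments. The segments are the edges of a tree on $S^+$. Give each segment a variable and cover it by its edges. This takes fewer than $n$ inequalities.

Apply Theorem 2.1 to the tree on $S^+$, and give a variable to each shortcut that has two or more segments. Cover such a shortcut by its first segment and by at most $k$ shortcuts that form the remainder.

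The part of $P_i$ between its first and last nodes in $S^+$ is a union of at most $k$ shortcuts. At most $d_i(S)$ edges of $P_i$ lie outside that part. Cover $P_i$ by these shortcuts and edges. □

## 5. THE BEST REFORMULATION OF A GIVEN INSTANCE

We now show that the term $\sum_id_i(S)$ in Lemma 4.1 cannot be avoided by any linear system.

Fix a reformulation and its functions $f_{ij}$. Call $j\in P_i$ *plain for $i$* if $f_{ij}(U)=\chi_j(U)$ for all $U\subseteq P_i$. Evaluation at single edges shows that the functions $f_{ij}$ of the plain edges are linearly independent. So $P_i$ has at most $\dim W_i$ plain edges.

Suppose that $P_i$ has an edge that is not plain. Walk along $P_i$ from one end, and let $j$ be the first such edge. The subpath traversed, including $j$, is a *head*, and $j$ is its *tip*. The subpath from $j$ to the other end, again including $j$, is its *tail*. There is one head for each end of $P_i$.

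**Lemma 5.1.** *There are three linear orders on $T$ with the following property. If $j$ is an end edge of a path of $T$, then $j$ is the first edge of that path in at least one of the orders.*

**Proof.** Root $T$, order the children of each node, and identify each edge with its lower endpoint. Take the preorder, the postorder, and the postorder obtained after reversing the order of all children.

Suppose one end of the path is an ancestor of the other. Then the top edge is first in preorder, and the bottom edge is first in postorder.

Otherwise the end edges correspond to unrelated nodes $a$ and $b$, and all other edges of the path correspond to ancestors of $a$ or $b$. In one of the two postorders $a$ precedes $b$, and hence precedes all those ancestors. In the other, the same is true of $b$. □

**Lemma 5.2.** *A family of pairwise edge-disjoint heads has at most $3q$ members.*

**Proof.** Assign each head to an order of Lemma 5.1 in which its tip is the first edge of its tail. It suffices to show that no order receives more than $q$ heads.

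Let $j_1,\ldots,j_p$ be the tips assigned to one order, listed in that order. Let $i_1,\ldots,i_p$ be the corresponding out-of-tree edges. If $r<s$, then $j_r$ is not in the $s$th head, by disjointness. It is not in the $s$th tail either, since it precedes $j_s$. Thus

$$j_r\notin P_{i_s}\qquad(r<s).\tag{4}$$

Let $\psi_r=\chi_{j_r}-f_{i_rj_r}$. This function vanishes on every set that omits $j_r$, and it vanishes on $P_{i_r}$. We claim that $\psi_1,\ldots,\psi_p$ are linearly independent modulo the span of the $\chi_e$. By Lemma 3.1(ii), the claim gives $p\le q$.

Suppose that $\sum_r\lambda_r\psi_r=\sum_ew_e\chi_e$ with $\lambda\ne0$. Let $s$ be the largest index with $\lambda_s\ne0$. By (4),

$$\lambda_s\psi_s(U)=\sum_{e\in U}w_e\qquad\text{for all }U\subseteq P_{i_s}.$$

Taking $U=\{e\}$ gives $w_e=0$ for every $e\in P_{i_s}\setminus\{j_s\}$. Taking $U=P_{i_s}$ then gives $w_{j_s}=0$. So $\psi_s$ vanishes on all subsets of $P_{i_s}$. This says that the tip $j_s$ is plain, a contradiction. □

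**Theorem 5.1.** *For every graph and spanning tree, a reformulation with $q$ auxiliary variables and $N$ inequalities satisfies*

$$N\ge D(3q)-2M.$$

*For $q\ge1$ there is a closure reformulation with $O(q)$ auxiliary variables and $D(3q)+O(m\alpha(q))$ inequalities, and hence with at most $N+O(m\alpha(q))$ inequalities.*

**Proof.** By Lemma 5.2 and (T3), some set $S$ of at most $3q$ nodes meets every head.

If all but at most one of the edges of $P_i$ are plain, then $d_i(S)\le|P_i|\le\dim W_i+1$. Otherwise the two heads of $P_i$ are edge-disjoint and each contains a node of $S$. Every edge counted by $d_i(S)$ then lies in one of these heads. Their edges are plain except for the two tips, so $d_i(S)\le\dim W_i+2$.

Summing over $i$ gives $D(3q)\le N+2M$. For the second assertion, apply Lemma 4.1 with $k=2\alpha(q)$ to a set that attains $D(3q)$. □

## 6. THE THRESHOLDS

The bound of Theorem 5.1 vanishes once $3q\ge n$. For larger budgets we use the functions $f_{ij}$ in a different way. In this section $T$ is a path. We regard its edges as *points* on a line, so that each $P_i$ is an interval of points.

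### 6.1. A Family of Intervals

For $k,t\ge0$ we define a multiset $H_k(t)$ of intervals on $\ell_k(t)-1$ points. Each point will be the left end of at most $t$ members and the right end of at most $t$ members. The recursion is a two-sided version of that of Chazelle and Rosenberg (1991). The passage from $k$ to $k-2$ follows Alon and Schieber (1987).

- $H_0(t)$ has one point, and consists of $t$ copies of the interval formed by that point.
- $H_1(t)$ has $t+1$ points, and consists of all intervals with at least two points.
- For $k\ge2$, $H_k(0)$ has three points and no intervals.

Now let $k\ge2$ and $t\ge1$. Let $b=\ell_k(t-1)-1$, and let $H'=H_{k-2}(b)$. Call the points $1,\ldots,s$ of $H'$ *separators*. Insert *blocks* $B_0,\ldots,B_s$ of $b$ points each, so that separator $c$ lies between $B_{c-1}$ and $B_c$. Place a copy of $H_k(t-1)$ on every block.

Extend each member $[c,d]$ of $H'$ to a *long* interval that begins in $B_{c-1}$ and ends in $B_d$. Choose these extensions so that no two have the same left end and no two have the same right end. This is possible because at most $b$ members of $H'$ begin, and at most $b$ end, at any separator. The family $H_k(t)$ consists of the long intervals and the members of the copies.

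For $k\ge2$, the members of $H_k(t)$ are distinct and have at least three points. Together with $T$, they therefore define a simple graph.

**Lemma 6.1.** *For all $k,t\ge0$,*

$$\tfrac12(t-1)\ell_k(t)\le|H_k(t)|\le t\,\ell_k(t)\qquad\text{and}\qquad\ell_k(t)\le F_k(3t+2).$$

*For $k\ge2$, also $\ell_k(t+1)\ge2\ell_k(t)$.*

**Proof.** We have $\ell_0(t)=2$ and $\ell_1(t)=t+2$, and the cases $k\le1$ are immediate. The upper bound on $|H_k(t)|$ follows by counting left ends. Let $k\ge2$. Then $\ell_k(0)=4$ and

$$\ell_k(t)=\ell\cdot\ell_{k-2}(\ell-1),\qquad\text{where }\ell=\ell_k(t-1).$$

This proves the last assertion, and it shows that $\ell\ge2^{t+1}$.

Let $\delta_k(t)=|H_k(t)|/\ell_k(t)$. By induction on $k$,

$$\delta_k(t)-\delta_k(t-1)=\frac{\delta_{k-2}(\ell-1)}{\ell}\ge\frac12-\frac1\ell\ge\frac12-2^{-t-1}.$$

Summation gives $\delta_k(t)\ge(t-1)/2$.

It remains to bound $\ell_k(t)$. For $k=2$ we have $\ell_2(t)=2^{t+2}=F_2(t+2)$. For $k\ge3$, the function $F=F_{k-2}$ satisfies $F(a)\ge a^2$ for $a\ge4$. By induction on $k$,

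$$\ell_k(t)\le\ell\,F(3\ell)\le F(F(\ell))^2\le F(F(F(\ell))).$$

Since $\ell_k(0)\le F_k(2)$, induction on $t$ gives $\ell_k(t)\le F_k(3t+2)$. □

### 6.2. The Dimension Inequality

Let $H$ be a multiset of intervals. A *certificate* for $H$ is a collection of real functions $f_{Ij}$ $(I\in H,\ j\in I)$, defined on all intervals $U$, such that $f_{Ij}(U)=0$ if $j\notin U$ and $f_{Ij}(U)=1$ if $I\subseteq U$. Write $W_I=\operatorname{span}\{f_{Ij}:j\in I\}$, and let $V$ be the span of all the functions.

**Lemma 6.2.** *Every certificate for $H_k(t)$ satisfies*

$$\sum_{I\in H_k(t)}\dim W_I\ \ge\ (k+1)\,|H_k(t)|-k\dim V.$$

**Proof.** Every $W_I$ is nonzero, which settles $k=0$.

Let $k=1$. If $\dim W_I=1$, then the functions $f_{Ij}$ coincide, since they all equal 1 at $U=I$. Their common value is 1 if $I\subseteq U$ and 0 otherwise. These functions are linearly independent for distinct $I$. So $\dim W_I\ge2$ for all but at most $\dim V$ members, as required.

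For $k\ge2$ we use induction on $k$, and then on $t$. The case $t=0$ is trivial. Let $t\ge1$. Call an interval *local* if it lies within one block. Let $V_0$ be the subspace of functions in $V$ that vanish on all local intervals.

*The members of the copies.* Take the functions belonging to the copy on $B_c$, and restrict them to the intervals within $B_c$. They form a certificate for $H_k(t-1)$. Let $V^c$ be its span. Before restriction, these functions vanish on the intervals within any other block. Hence the restriction of $V$ to local intervals contains the direct sum of the $V^c$, and $\sum_c\dim V^c\le\dim V-\dim V_0$. By induction,

$$\sum_{I\text{ not long}}\dim W_I\ge(k+1)\big(|H_k(t)|-|H'|\big)-k(\dim V-\dim V_0).\tag{5}$$

*The separators of the long intervals.* For an interval $U=[c,d]$ of separators, let $\widehat U$ be the interval from the first point of $B_{c-1}$ to the last point of $B_d$. If the long interval $I$ extends $J\in H'$, define

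$$f'_{J\sigma}(U)=f_{I\sigma}(\widehat U)\qquad(\sigma\in J).$$

This is a certificate for $H'$, because $\sigma\notin U$ implies $\sigma\notin\widehat U$, and $J\subseteq U$ implies $I\subseteq\widehat U$. Denote its spaces by $W'_J$ and $V'$.

A local interval contains no separator, so each $f_{I\sigma}$ lies in $V_0$. Therefore $\dim W'_J\le\dim(W_I\cap V_0)$ and $\dim V'\le\dim V_0$. By induction,

$$\sum_{I\text{ long}}\dim(W_I\cap V_0)\ge(k-1)|H'|-(k-2)\dim V_0.\tag{6}$$

*The ends of the long intervals.* For a long interval $I$, let $f_I^-$ and $f_I^+$ be the functions $f_{Ij}$ of its left and right end points. These points lie in different blocks, so on local intervals the two functions have disjoint supports. Thus each of $f_I^-$ and $f_I^+$ that lies outside $V_0$ contributes one to $\dim W_I-\dim(W_I\cap V_0)$.

The functions $f_I^-$ of the long intervals are linearly independent. To see this, evaluate them on the interval from a point $a$ to the last point of the line. The value of $f_I^-$ is 1 if $I$ begins at or after $a$, and 0 otherwise. The left ends are distinct, so these values form a triangular matrix.

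Consequently at most $\dim V_0$ of the functions $f_I^-$ lie in $V_0$. By symmetry the same holds for the $f_I^+$. Hence

$$\sum_{I\text{ long}}\big(\dim W_I-\dim(W_I\cap V_0)\big)\ge2|H'|-2\dim V_0.\tag{7}$$

Adding (5), (6), and (7) completes the proof. □

**Lemma 6.3.** *Let $T$ be a path. Suppose that a set $E'$ of out-of-tree edges induces $p$ copies of $H_k(t)$ on disjoint subpaths of $T$, and let $n'=p\,\ell_k(t)$. For every reformulation with $q$ auxiliary variables, the spaces of Lemma 3.1 satisfy*

$$\sum_{i\in E'}\dim W_i\ge(k+1)|E'|-k(n'+q).$$

**Proof.** Restrict all functions to the intervals that lie within one of the $p$ subpaths. Fewer than $n'$ of the functions $\chi_e$ remain nonzero. By Lemma 3.1(ii), the restricted $f_{ij}$ span a space of dimension at most $n'+q$.

The functions of each copy form a certificate on its own subpath, and they vanish on the intervals of the other subpaths. So the dimensions of the spans of the $p$ certificates sum to at most $n'+q$. Apply Lemma 6.2 to each certificate and add. □

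**Theorem 6.1.** *Fix $k\ge2$ and allow parallel edges. Let $n\to\infty$ with $M/(n\alpha_k(n))\to\infty$.*

*(a) Every instance has a closure reformulation with $O(n\alpha_k(n))$ auxiliary variables and at most $(k+o(1))M$ inequalities.*

*(b) There are instances, with $T$ a path, for which every reformulation with $o(n\alpha_k(n))$ auxiliary variables has at least $(k+1-o(1))M$ inequalities.*

**Proof.** Part (a) is Lemma 4.1, with $S$ the set of all nodes.

For (b), let $t=\lfloor\alpha_k(n)/3\rfloor-1$. Then $3t+2<\alpha_k(n)$, so $\ell_k(t)<n$ by Lemma 6.1. Place $\lfloor n/\ell_k(t)\rfloor$ disjoint copies of $H_k(t)$ on the path. By Lemma 6.1, they give a set $E'$ of $\Theta(n\alpha_k(n))$ edges.

Take $R=\lfloor M/|E'|\rfloor$ parallel copies of $E'$, and add arbitrary edges until there are $M$. Apply Lemma 6.3 to each parallel copy. With Lemma 3.1(iii), this gives

$$N\ge R\big((k+1)|E'|-k(n+q)\big).$$

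Since $R|E'|=(1-o(1))M$ and $n+q=o(|E'|)$, the result follows. □

## 7. THE WORST-CASE TRADE-OFF

**Theorem 7.1.** *Let $n\ge5$, $m\ge2n$, and $0\le q\le m/60$. Consider the least number of inequalities in a reformulation with at most $q$ auxiliary variables. Its maximum over the instances with $n$ nodes and $m$ edges is*

$$\Theta\Big(\frac{mn}{q+1}+m\,\alpha(m,n)\Big)\qquad\text{for simple graphs, where } m\le\tbinom n2,$$

$$\Theta\Big(\frac{mn}{q+1}+m\,\alpha(n+q,n)\Big)\qquad\text{if parallel edges are allowed.}$$

*The lower bounds hold with $T$ a path. The upper bounds are attained by closure reformulations.*

For example, suppose that parallel edges are allowed and $m\ge n^2$. Then Hochbaum's budget of $O(n)$ auxiliary variables leaves $\Theta(m\alpha(n))$ inequalities in the worst case, whereas $O(n\log n)$ auxiliary variables bring the number down to $O(m)$.

### 7.1. The Lower Bounds

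Let $T$ be the path on the nodes $1,\ldots,n$. It suffices to give a separate instance for each of the two terms. Arbitrary further edges bring the total to $m$. We use throughout that $N\ge M\ge m/2$.

*The first term.* Let $h=\lfloor n/3\rfloor$. Take $M_1=\min(M,h^2)$ for simple graphs, and $M_1=M$ otherwise. Then $M_1\ge h$ and $M_1=\Omega(m)$. Join the first $h$ nodes to the last $h$ nodes by $M_1$ edges, with at most $2M_1/h$ edges at each of the first $h$ nodes.

Let $L=\lfloor h/(12(q+1))\rfloor$, and let $S$ be a set of at most $3q$ nodes. There are at most $3qL\le h/4$ nodes $a$ such that $S$ meets $\{a,\ldots,a+L-1\}$. So at least $M_1/2$ of the edges have $d_i(S)\ge L$. Theorem 5.1 gives $3N\ge N+2M\ge M_1L/2$. Hence $N=\Omega(m(L+1))=\Omega(mn/(q+1))$.

*The second term for simple graphs.* We may assume that $\alpha(m,n)\ge3$. Let $k=2\alpha(m,n)-4$, $\tau=\lfloor m/n\rfloor$, and $t=5\tau$.

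If $\alpha_k(n)\le15\tau+14$, then (1) and $\tau\ge2$ give $\alpha_{k+2}(n)\le4\tau$. This contradicts the minimality of $\alpha(m,n)$. So $\alpha_k(n)>15\tau+14$, and Lemma 6.1 gives

$$16\,\ell_k(t)\le\ell_k(t+4)\le F_k(15\tau+14)<n.$$

We can therefore place disjoint copies of $H_k(t)$ on $T$ with $n/20\le n'\le n/10$, in the notation of Lemma 6.3. By Lemma 6.1, their edge set $E'$ satisfies $m/15\le|E'|\le m/2$ and $|E'|\ge4n'$. Thus $n'+q\le|E'|/2$, and Lemma 6.3 gives

$$\sum_{i\in E'}\dim W_i\ge k|E'|/2=\Omega(m\alpha(m,n)).$$

*The second term with parallel edges.* Carry out the preceding construction with $m_0=\max(2n,60q)\le m$ in place of $m$. Take $\lfloor m/m_0\rfloor$ parallel copies of $E'$. The last inequality applies to each copy, so $N=\Omega(m\alpha(m_0,n))$. By (2), this is $\Omega(m\alpha(n+q,n))$.

### 7.2. The Upper Bounds

Let $C$ be a sufficiently large absolute constant, and put $r=\lceil Cn/(q+1)\rceil$. If $r\ge n$, the formulation (IST) already meets the bound. Otherwise $q+1>C$, and each construction below with $O(n/r)$ auxiliary variables stays within the budget $q$.

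By (T1), $d_i(S(r))\le2r$ for all $i$. Lemma 4.1 with $S=S(r)$ and $k=2\alpha(n)$ therefore gives

$$O(n/r)\text{ auxiliary variables and }O\big(m(r+\alpha(n))\big)\text{ inequalities.}\tag{8}$$

*Parallel edges.* If $q<Cn$, then $\alpha(n)=O(\alpha(n+q,n))$ by (2), and (8) suffices. If $q\ge Cn$, apply Lemma 4.1 to the set of all nodes, with $k=2\alpha(q/C,n)$. This uses $O(q/C)$ auxiliary variables, which is within the budget. It has $O(km)=O(m\alpha(n+q,n))$ inequalities.

*Simple graphs.* Let $\tau=m/n$. If $r\ge\sqrt\tau$, then (2) gives $\alpha(n)\le\alpha(m,n)+O(r)$, and (8) again suffices.

Suppose that $r<\sqrt\tau$. Let $k=2\alpha(m,n)+2$ and $g=1+\lceil\log4\tau\rceil$, so that $\alpha_k(n)\le g$ by (1). Let $b=rg$ and $S=S(b)^+$. Introduce the segments and shortcuts of Lemma 4.1 for $S$. They use $O(gn/b)=O(n/r)$ variables and $O(kn)$ inequalities.

Next consider each node $v\in S(r)\setminus S$. By (T2), at most two nodes of $S$ are adjacent to its component in $T-S$. Give a variable to the path from $v$ to each of these nodes, and cover that path by its at most $b$ edges. This uses $O(n/r)$ variables and $O(ng)=O(m)$ inequalities.

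If $P_i$ meets $S$, then from either end it reaches $S(r)\cup S$ within $r$ edges. From there it reaches $S$ along at most one of the new paths. So $P_i$ can be covered with at most $2r+2+k$ inequalities.

If $P_i$ avoids $S$, cover it by its fewer than $b$ edges. The ends of such an edge $i$ lie in a common component of $T-S$. Since the graph is simple, there are at most $nb$ such edges. Together they need at most

$$nb^2\le nr\sqrt\tau\,g^2=O(mr)$$

inequalities. The total is $O(m(r+\alpha(m,n)))$, and Theorem 7.1 is proved. □

## 8. CONVEX CONSTRAINTS

Since the objective of IST is convex, it is natural to permit convex constraints as well. Some restriction on them is necessary, as "$(x,y)\in K$" is itself a single convex constraint.

Consider finitely many constraints $A_r(x,y,z)\in C_r$, where $A_r$ is a linear map into $\mathbb R^{d_r}$ and $C_r$ is an arbitrary convex set. Linear equations remain free of charge, and the projection must be as in Definition 1. Define the *size* of the system to be $\sum_rd_r^2$, with equations not counted. A linear inequality has size 1. An exponential cone constraint has constant size, as does a second-order cone or semidefinite constraint of fixed dimension.

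**Theorem 8.1.** *Lemma 3.1 holds for such systems, with $N$ equal to the size. Consequently, so do the lower bounds of Theorems 5.1, 6.1, and 7.1.*

**Proof.** Treat the equations as one further constraint whose set is a single point. Choose $\hat p$ as in Lemma 3.1, and replace each $C_r$ by the convex cone generated by $C_r-A_r\hat p$. The new solution set $Q$ is the cone of feasible directions at $\hat p$, and it projects onto $K$. Change the auxiliary variables as before, so that $(e_i,0,0)\in Q$ for all $i$.

Take a point $w$ in the relative interior of $Q$. Replace each $C_r$ by its face that has $A_rw$ in its relative interior. This does not change $Q$ (Rockafellar 1970, Theorems 18.1 and 18.2). The relative interior condition for conic duality now holds (ibid., Corollary 16.3.2). Thus every linear form that is nonnegative on $Q$ can be written as $\sum_r\langle\mu_r,A_r(\cdot)\rangle$, with $\mu_r$ in the dual cone of $C_r$. In particular,

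$$x_i-y_j=\sum_r\langle\mu_r^{ij},A_r(x,y,z)\rangle\qquad(j\in P_i),$$

and each term on the right is nonnegative on $Q$.

Let $a_{ri}=A_r(e_i,0,0)\in C_r$. Comparing coefficients gives $\langle\mu_r^{ij},a_{ri'}\rangle=0$ for $i'\ne i$. Let $R_i$ be the set of indices $r$ such that $\langle\mu_r^{ij},a_{ri}\rangle>0$ for some $j$. The equations belong to no $R_i$, since for them $a_{ri}=0$. For fixed $r$, these relations show that the vectors $a_{ri}$ with $r\in R_i$ are linearly independent. Hence $r$ belongs to at most $d_r$ of the sets $R_i$.

Define

$$\varphi_{ij}=x_i-\sum_{r\in R_i}\langle\mu_r^{ij},A_r(x,y,z)\rangle.$$

This form involves only $y$ and $z$, and it satisfies (3). It is a linear combination of the coordinates of the maps $A_r(0,y,z)$ with $r\in R_i$. Define the $f_{ij}$ as in Lemma 3.1. Then (i) and (ii) hold, and

$$\sum_i\dim W_i\le\sum_i\sum_{r\in R_i}d_r\le\sum_rd_r^2.\qquad\square$$

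Two limitations remain. First, our inverse Ackermann lower bounds require $q$ to be at most a constant fraction of $m$. This is inherent in Lemma 3.1: with one auxiliary variable for each out-of-tree edge, every $W_i$ can have dimension one. Second, we do not know whether the additive term $O(m\alpha(q))$ in the passage from linear to closure reformulations can be lowered to $O(m)$.
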